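\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\Desc}{\mathrm{Descend}}
\allowdisplaybreaks

\begin{document}
\title{Accelerated Multiscale Algorithm for Distributed Nonconvex Optimization: The Network Term in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many rounds $n$ agents on a graph of diameter $D$ need to find an $\epsilon$-stationary point of a smooth non-convex cost from stochastic gradients. The best known bound has a sampling term and a network term of order $D/\epsilon^2$, and it is optimal when the dimension is unrestricted. We show that in every fixed dimension $p$ the network term can be lowered by a polynomial factor, with no further assumption on the costs. The factor is $Q^{3/(p+9)}$, where $Q=nD/(1+\sigma^2/\epsilon^2)$ and $\sigma^2$ is the noise variance. For $p\ge19$ we prove that no randomized algorithm gains more than $Q^{3/(p-18)}$ on rings, paths, grids or complete graphs. The optimal gain is therefore $Q^{3/p+\cO(1/p^2)}$.
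\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) is the standard method for smooth non-convex problems. When the data are held by many machines, it has to be run over a network. In that setting $n$ agents, placed at the vertices of an undirected graph $\mathcal G$, jointly solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Agent $i$ can sample gradients of $f_i$ only, and can send messages to its neighbors only.

The main theorem of Zhang and Bailey \cite{ZB} states that a primal-dual SGD with a ``powerball'' term brings the expected squared gradient norm down to
\begin{equation}\label{eq:zb}
\cO(1/\sqrt{nT})+\cO(n/T)
\end{equation}
in $T>n^3$ iterations, with constants that depend on the graph. The first term is the price of noise. The second, which we call the network term, is the price of communication. It is the larger term when $T<n^3$, and the only one needed when gradients are exact. This paper lowers the network term in every fixed dimension and determines, to first order in $1/p$, how far it can be lowered.

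\subsection{Literature Review}
The linear speedup rate $\cO(1/\sqrt{nT})$ was established for distributed SGD in \cite{Lian}. Similarity conditions on the local costs were removed in \cite{D2} and, for the primal-dual scheme behind \cite{ZB}, in \cite{Yi}. For smoothness constant $L$, initial gap $\Delta$ and variance $\sigma^2$, the optimal number of rounds over graphs of diameter $D$ is
\begin{equation}\label{eq:sota}
\Theta\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{DL\Delta}{\epsilon^2}\Big),
\end{equation}
see \cite{LuDeSa,TR}, and \cite{SunHong,Yuan} for versions in terms of the spectral gap. On a ring, \eqref{eq:sota} is the rate \eqref{eq:zb}. Recent work treats heavy tails \cite{Wang}, unequal variances \cite{Chen} and limited bandwidth \cite{Tyurin}. The lower bound in \eqref{eq:sota} is built from the functions of \cite{Carmon,Arjevani}, whose dimension grows with $1/\epsilon$. It does not apply when $p$ is fixed.

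Fixed dimension has been studied on a single machine, starting with Vavasis \cite{Vavasis}. Trapping methods \cite{BM,HZ,Zhou} use few adaptive rounds, but need $\epsilon^{-\Theta(p)}$ exact queries per round. For sequential algorithms, gradient descent is optimal when $p\ge7$ \cite{GD7}, and optimal up to logarithms when $p\ge6$ \cite{OP}. So a fixed dimension above five gives one machine essentially no advantage in terms of $L\Delta/\epsilon^2$. For local search on discrete grids, the trade-off between rounds and queries is studied in \cite{BL}. We know of no earlier result that improves the network term of \eqref{eq:sota} for all small $\epsilon$ in fixed dimension, or that bounds it from below there.

Several of our ingredients are borrowed. Grid search followed by descent is due to \cite{Vavasis}, and cone-shaped penalties with slowly changing slopes follow \cite{BM,HZ}. Random sampling before descent is due to Aldous \cite{Aldous}. It is combined with multiscale descent in \cite{BL}, and randomization is exploited for stationary points in \cite{OP}. Our lower bound uses hidden valleys \cite{Vavasis,BM}, recursively nested random paths as in \cite{Nested}, the rarely informative oracle of \cite{Arjevani}, pointer chasing \cite{NW}, and the splitting of a chain between distant agents \cite{SunHong,LuDeSa}.

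\subsection{Contributions}
Write $m=L\Delta/\epsilon^2$, and let $Q=nD/(1+\sigma^2/\epsilon^2)$. Thus $Q$ counts the $\epsilon$-accurate local gradients that the agents can gather while one message crosses the graph. The network term $Dm$ dominates \eqref{eq:sota} when $Q\ge1$.

\subsubsection{}
On every connected graph and for every $p$, we replace $Dm$ by
\[
D\big(\log^3(2Q)+\sqrt m\,Q^{-1/(p+9)}+m\,Q^{-3/(p+9)}\big)
\]
and keep the sampling term (Theorem~\ref{thm:up}). Repeated local grid search would give a gain of about $Q^{2/p}$. The exponent $3$ comes from showing that, after random sampling, the places where grid refinement stalls are far apart.

\subsubsection{}
We prove a lower bound of the same form, with $p-18$ in place of $p+9$ (Theorem~\ref{thm:low}). It holds for all randomized algorithms with arbitrary messages. The device that yields the matching exponent $3$ is a bundle of false exits that cannot be explored quickly without communication.

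\subsubsection{}
In the terms of \eqref{eq:zb}, the network term becomes $\frac nT(T/n^3)^{3/(p+12)}$ for $n^2\le T\le n^3$. With exact gradients it becomes $n^{1-6/(p+9)}/T$ for all $T\ge n^2$. On rings, the threshold $n^3$ for linear speedup is necessary in every dimension $p\ge22$ (Corollary~\ref{cor}).

\subsection{Outline}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:alg} presents and analyzes the algorithm, Section~\ref{sec:low} gives the lower bound, and Section~\ref{sec:con} concludes. The longer proofs of lemmas are in the appendices.

\noindent\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_r$ is the $r$-norm, and $\mathbb B(c,r)$ is the closed Euclidean ball. As constants, $c,C>0$ are absolute and $c_p,C_p>0$ depend only on $p$. Their values may change from line to line.

\section{Preliminaries}\label{sec:pre}
\subsection{Graph Theory}
Distances in $\mathcal G$ count edges, and the integer $D\ge1$ is an upper bound on the diameter. We fix a root and a breadth-first spanning tree. In $D$ rounds the root can broadcast a message, or collect a sum of local quantities.

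\subsection{Smooth Function}
A differentiable function is $L$-smooth if its gradient is $L$-Lipschitz. Such a function satisfies
\[
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.
\]

\subsection{Rounds}
In one round, every agent may query one stochastic gradient $G_i(x,\xi)$ at a point of its choice, and then send a message to each neighbor. Messages have no length limit unless one is stated. The common starting point is $0$, and $L,\Delta,\sigma$ are known.

\subsection{Assumptions}
These are the assumptions of \cite{ZB}, with a name given to the initial gap.
\begin{assumption}\label{a1} $\mathcal G$ is connected.\end{assumption}
\begin{assumption} $f$ attains its minimum $f^*$, and $f(0)-f^*\le\Delta$.\end{assumption}
\begin{assumption} Every $f_i$ is $L$-smooth.\end{assumption}
\begin{assumption} Different queries use independent samples $\xi$.\end{assumption}
\begin{assumption} $\E\,G_i(x,\xi)=\nabla f_i(x)$ for all $i$ and $x$.\end{assumption}
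\begin{assumption}\label{a6} $\E\|G_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.\end{assumption}

\begin{remark}
We do not use the powerball map $g\mapsto\mathrm{sgn}(g)|g|^\gamma$ or the analysis in \cite{ZB}. For $\gamma<1$ this map is biased: the local gradients $-1,-1,2^{1/\gamma}$ have a nonzero sum, while their images sum to zero. We do cover the norm $\|\cdot\|_{1+\gamma}$ in which \eqref{eq:zb} is stated.
\end{remark}

\section{Proposed Algorithm}\label{sec:alg}
\subsection{Algorithm Description}
For a target accuracy $\epsilon$, put
\begin{equation}\label{eq:mQ}
m=\frac{L\Delta}{\epsilon^2},\qquad \varsigma^2=1+\frac{\sigma^2}{\epsilon^2},\qquad Q=\max\Big\{1,\frac{nD}{\varsigma^2}\Big\}.
\end{equation}
Replacing $f_i(x)$ by $Lf_i(\epsilon x/L)/\epsilon^2$, we describe and analyze the algorithm with $L=\epsilon=1$. Then $\Delta=m$ and $\varsigma^2=1+\sigma^2$.

Our baseline is minibatch SGD with step size $1$ and $B$ samples per agent, averaged along the tree. One step takes $B+2D$ rounds. By smoothness it lowers $f$ in expectation by at least $\frac12\|\nabla f\|^2-\sigma^2/(2nB)$. Hence a uniformly chosen one of the first $K$ iterates satisfies
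\begin{equation}\label{eq:sgd}
\E\|\nabla f\|^2\le 2m/K+\sigma^2/(nB).
\end{equation}
If $Q$ is below a sufficiently large constant depending on $p$, we use this baseline. Otherwise let $M=4^\ell$ be the largest power of $4$ with $M^{p+35/4}\le Q$, and set
\begin{gather*}
N=\lceil 9^pM^{p+1/4}\rceil,\qquad \Gamma=3\sqrt p\,M^2,\qquad \kappa=54p\ell,\qquad a=(\ell+1)^2,\\
h_j=4^j,\qquad \tau_j=3ph_j^2,\qquad \lambda_j=2-\frac{j}{2\ell}\qquad(0\le j\le2\ell).
\end{gather*}
From now on $M$ is as large as needed in terms of $p$.

\emph{Batches.} The root makes all decisions, and it learns about $f$ through batches. A batch at scale $h\ge1$ consists of a base point $x$ and a list of $N'\le N$ points of $\mathbb B(x,\Gamma h)$, which the root broadcasts. Every agent samples $D$ gradients at $x$, and $\hat g$ denotes the mean of these $nD$ samples. If the list is nonempty, every agent $i$ then repeats the following $D$ times.
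\begin{itemize}
\item It picks $y$ from the list and $u\in[0,1]$, both uniformly.
\item With two new samples it computes $X=\langle G_i(x+u(y-x),\xi)-G_i(x,\xi'),\,y-x\rangle$.
\item If $|X|\le2\Gamma^4h^2\varsigma^2$, it credits $N'X/(nD)$ to $y$.
\end{itemize}
The sums are collected at the root. The estimate of $f(y)-f(x)$ is $\langle\hat g,y-x\rangle$ plus the total credit of $y$. A batch takes at most $5D$ rounds.

\emph{Descent.} The procedure $\Desc_0(x)$ obtains $\hat g$ from a batch based at $x$. If $\|\hat g\|\le27p+4$, it \emph{halts at $x$}, which also ends all enclosing calls of $\Desc$. Otherwise it returns $x-\hat g/\|\hat g\|$.

For $j\ge1$, $\Desc_j$ is Algorithm~\ref{alg:desc}. Each pass minimizes a penalized cost $\phi_t$ on a cube, refining a grid until too many points look equally good. It then samples a much larger cube, and calls a lower level to overcome the remaining error. A batch based at $x_t$ estimates $\phi_t$ up to the additive constant $f(x_t)$, which plays no role.

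\begin{algorithm}[!ht]
\caption{$\Desc_j(x)$ for $j\ge1$}\label{alg:desc}
\begin{algorithmic}[1]
\STATE Set $x_0=x$ and $t=0$.
\WHILE{$\sum_{t'<t}\|x_{t'+1}-x_{t'}\|<\kappa h_j^2$}
\STATE Let $\phi_t(y)=f(y)+\lambda_{j-1}\|y-x_t\|$.
\STATE Let $\mathcal C_t$ be the axis-parallel cube of half-side $h_jM$ centered at a point of $h_{j-1}\Z^p$ nearest to $x_t$.
\STATE Set $r=j-1$ and $Y=\mathcal C_t\cap h_r\Z^p$.
\STATE\label{line:est} Estimate $\phi_t$ on $Y$ by a batch at scale $h_r$. Let $Y'$ consist of the points whose estimate is within $3\tau_r$ of the smallest.
\STATE If $|Y'|\le M^p$ and $r>\max\{0,j-\ell\}$: let $Y$ consist of the points of $\mathcal C_t\cap h_{r-1}\Z^p$ within sup-distance $h_r$ of $Y'$, decrease $r$ by one, and go to line~\ref{line:est}.
\STATE Draw $N$ independent uniform points of $\mathcal Z_t=\{y\in h_r\Z^p:\|y-x_t\|_\infty\le h_rM^2\}$. Estimate $\phi_t$ on them by a batch at scale $h_r$.
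\STATE Among $Y$ and the drawn points, let $y$ have the smallest estimate.
\STATE Set $x_{t+1}=\Desc_r(y)$ and increase $t$ by one.
\ENDWHILE
\STATE \textbf{Return} $x_t$.
\end{algorithmic}
\end{algorithm}

These batches are admissible. Indeed $|Y|\le(9M)^p\le N$, and since $r\ge j-\ell$, every listed point is within sup-distance $2h_rM^2$ of $x_t$.

The full method is Algorithm~\ref{alg:main}. There $J$ is the largest integer with $h_J\le\min\{\sqrt m,\,M^2/(12\ell\kappa)\}$, and $K=\lceil m/h_J^2\rceil$.

\begin{algorithm}[!ht]
\caption{Distributed multiscale descent}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each of $6\ell$ independent runs}
\STATE Set $z_0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Let $y_k$ be the point that $\Desc_J(z_k)$ returns or halts at. If it asks for more than $a+24\kappa ah_J/M$ batches, abort it and set $y_k=z_k$.
\STATE Estimate $f(y_k)-f(z_k)$ by a batch at scale $h_J$. Set $z_{k+1}=y_k$ if the estimate is negative, and $z_{k+1}=z_k$ otherwise.
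\ENDFOR
\STATE Keep one uniformly chosen $y_k$ as a candidate.
\ENDFOR
\STATE Add as a candidate a random iterate of $\lceil m/M^3\rceil$ steps of minibatch SGD with $B=D$.
\STATE Obtain $\hat g$ at every candidate. \textbf{Output} and broadcast the candidate $\hat x$ with the smallest $\|\hat g\|$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:up}
Let Assumptions~\ref{a1}--\ref{a6} hold, let $p\ge1$ and $0<\epsilon^2\le L\Delta$, and define $m,Q$ by \eqref{eq:mQ}. Algorithm~\ref{alg:main} or the baseline gives all agents the same point $\hat x$ with
\[
\E\|\nabla f(\hat x)\|_{1+\gamma}^2\le C_p\,\epsilon^2\qquad\text{for all }\gamma\in[0,1],
\]
after at most
\begin{equation}\label{eq:up}
C_p\bigg[\frac{L\Delta\sigma^2}{n\epsilon^4}+D\min\Big\{m,\ \log^3(2Q)+\frac{\sqrt m}{Q^{1/(p+9)}}+\frac{m}{Q^{3/(p+9)}}\Big\}\bigg]
\end{equation}
rounds. If every message is limited to one vector in $\R^p$, the same holds with $\min\{Q,D\}$ in place of $Q$.
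\end{theorem}

Dividing $\epsilon$ by a constant gives the accuracy $\epsilon^2$ itself, and changes only the constant in \eqref{eq:up}. The proof rests on three lemmas.

\begin{lemma}\label{lem:batch}
In a batch at scale $h$, $\E\|\hat g-\nabla f(x)\|^2\le1/Q$, and every estimate has mean absolute error at most $3h^2$. With probability at least $1-M^{-3}$, all these errors are at most $3h^2$ and $\|\hat g-\nabla f(x)\|\le1$.
\end{lemma}
\begin{proof}
The variance of $\hat g$ is at most $\sigma^2/(nD)\le1/Q$. So $\|\hat g-\nabla f(x)\|\le1/\Gamma$, except with probability $\Gamma^2/Q$. The error of $\langle\hat g,y-x\rangle$ is therefore at most $h^2$, both on this event and in mean.

Given $y$, the variable $X$ of agent $i$ has mean $f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle$, and
\[
\E X^2\le(\Gamma h)^2\big((\Gamma h)^2+2\sigma^2\big)\le V:=2\Gamma^4h^4\varsigma^2 .
\]
Discarding values with $|X|>V/h^2$ changes the mean by at most $h^2$.

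Put $k=M^{1/4}$. Then $2kN\Gamma^4\le C_pM^{p+17/2}\le Q$. The credit of $y$ is a sum of $nD$ independent terms, each bounded by $NV/(nDh^2)\le h^2/k$. Their second moments sum to at most $NV/(nD)\le h^4/k$. So its mean absolute deviation is at most $h^2$. By Bernstein's inequality, the deviation exceeds $h^2$ with probability at most $2e^{-k/4}$. Finally, $\Gamma^2/Q+2Ne^{-k/4}\le M^{-3}$ for large $M$.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $y^*$ minimize $\phi_t$ on $\mathcal C_t$, let $0\le r<j$, and let $y$ be a point of $h_r\Z^p$ nearest to $y^*$. Then $y\in\mathcal C_t$ and $\phi_t(y)\le\phi_t(y^*)+\tau_r$.
\end{lemma}
\begin{proof}
The vertices of $\mathcal C_t$ lie in $h_r\Z^p$. Hence $y\in\mathcal C_t$, and $v=y-y^*$ vanishes in every coordinate in which $y^*$ is on the boundary. Thus $-v$ is a feasible direction, and minimality gives $\langle\nabla f(y^*),v\rangle\le\lambda_{j-1}\|v\|$. By smoothness,
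\[
\phi_t(y)-\phi_t(y^*)\le4\|v\|+\tfrac12\|v\|^2\le2\sqrt p\,h_r+\tfrac18ph_r^2\le\tau_r.\qedhere
\]
\end{proof}

Let $\beta_t$ be the $M^p$-th smallest value of $\phi_t$ on $\mathcal Z_t$, counted with multiplicity. Call a batch \emph{good} if the event in Lemma~\ref{lem:batch} holds and, for a batch of drawn points, one of them has $\phi_t\le\beta_t$. Since $|\mathcal Z_t|\le(3M^2)^p$, the second condition fails with probability at most $\exp(-M^{1/4})$. So, given the past, a batch is good with probability at least $1-2M^{-3}$.

\begin{lemma}\label{lem:desc}
Let $h_j\le M^2/(12\ell\kappa)$. Any point that $\Desc_j(x)$ returns or halts at lies in $\mathbb B(x,\Gamma h_j)$. If all its batches are good, it uses at most $a+24\kappa ah_j/M$ of them. In that case it either halts at a point where $\|\nabla f\|\le32p$, or returns a point $y$ with
\begin{equation}\label{eq:drop}
f(y)+\lambda_j\|y-x\|\le f(x)-9\tau_j .
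\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:desc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Since $\|\cdot\|_{1+\gamma}^2\le p\|\cdot\|^2$, it suffices to treat the Euclidean norm. Take $\lceil m\rceil$ steps and $B=\lceil\varsigma^2/n\rceil$ in \eqref{eq:sgd}. This gives the first entry of the minimum in \eqref{eq:up}, and settles the case of bounded $Q$. It remains to analyze Algorithm~\ref{alg:main}.

Consider one run, and let $e_k$ be the error in the estimate of $f(y_k)-f(z_k)$. Then
\[
f(z_{k+1})\le\min\{f(z_k),f(y_k)\}+|e_k|,\qquad \E|e_k|\le3h_J^2 .
\]
Let $P_k$ be the probability that $f(y_k)\le f(z_k)-9\tau_J$. Summing over $k$ gives
\[
27h_J^2\sum_kP_k\le m+3Kh_J^2\le4Kh_J^2 .
\]
A call of $\Desc_J$ makes at most $M^2$ batches, so all of them are good with probability at least $3/4$. In that case Lemma~\ref{lem:desc} shows that the call is not aborted. The candidate of the run therefore has $\|\nabla f\|\le32p$ with probability at least $3/4-4/27>1/2$.

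All $6\ell$ runs fail with probability at most $M^{-3}$. The SGD candidate is independent of them, and has $\E\|\nabla f\|^2\le3M^3$ by \eqref{eq:sgd}. So the smallest squared gradient norm among the candidates has mean at most $(32p)^2+3$. The final selection adds to the gradient norm at most twice the largest error of $\hat g$. Hence
\[
\E\|\nabla f(\hat x)\|^2\le2\big((32p)^2+3\big)+8(6\ell+1)/Q\le C_p .
\]

By the choice of $J$, we have $K\le C_p(1+\ell^4m/M^4)$ and $Kh_J\le C_p(\sqrt m+\ell^2m/M^2)$. The number of batches and SGD steps is thus at most
\[
6\ell K\Big(1+a+\frac{24\kappa ah_J}M\Big)+\frac m{M^3}+6\ell+2\le C_p\Big(\ell^3+\frac{\ell^7\sqrt m}{M}+\frac{\ell^7m}{M^3}\Big).
\]
Each takes $\cO(D)$ rounds. Since $M\ge\frac14Q^{1/(p+35/4)}$, we have $\ell^7/M\le C_pQ^{-1/(p+9)}$, and \eqref{eq:up} follows.

The argument used only $Q\le nD/\varsigma^2$, so it remains valid with $\min\{Q,D\}$. Then $N\le D$. A batch sends $\cO(N)$ vectors over each tree edge, so with pipelining it takes $\cO(D)$ rounds of one-vector messages.
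\end{proof}

\section{Lower Bound}\label{sec:low}
\subsection{Results}
\begin{theorem}\label{thm:low}
Let $p\ge19$. Let $\mathcal G$ be connected and contain two sets $A,B$, each of at least $n/4$ agents, at distance $d\ge1$. Put $Q_d=\max\{1,nd/(1+\sigma^2/\epsilon^2)\}$, and suppose that $m=L\Delta/\epsilon^2\ge C_pQ_d^{2/(p-18)}$. Consider any randomized algorithm that uses at most
\begin{equation}\label{eq:low}
c_p\,d\Big(\frac{\sqrt m}{Q_d^{1/(p-18)}}+\frac m{Q_d^{3/(p-18)}}\Big)
\end{equation}
rounds. There is an instance satisfying Assumptions~\ref{a1}--\ref{a6} on which its output has $\E\|\nabla f(\hat x)\|^2>\epsilon^2$. The output may depend on everything seen by all agents.
\end{theorem}

On rings, paths, planar grids and complete graphs one can take $d$ of the order of $D$. When $nD\ge\varsigma^2$, the sampling term is at most $Dm/Q$. In this regime \eqref{eq:up} and \eqref{eq:low} differ by a factor of at most $C_pQ^{81/((p+9)(p-18))}$.

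\begin{corollary}\label{cor}
Fix $p,L,\Delta,\sigma$, and let $T\ge n^2$. On every connected graph, $T$ rounds suffice for
\[
\E\|\nabla f(\hat x)\|_{1+\gamma}^2=
\begin{cases}
\cO\big(\frac1{\sqrt{nT}}\big)+\cO\big(\frac nT\min\{1,T/n^3\}^{3/(p+12)}\big),&\sigma>0,\\[2pt]
\cO\big(n^{1-6/(p+9)}/T\big),&\sigma=0.
\end{cases}
\]
On a ring with $p\ge22$, every algorithm has worst-case error $\Omega\big(\frac nT(T/n^3)^{3/(p-15)}\big)$ if $\sigma>0$ and $T\le n^3$, and $\Omega(n^{1-6/(p-18)}/T)$ if $\sigma=0$.
\end{corollary}
\begin{proof}
Take $\epsilon^2$ to be a large multiple of the stated rate in Theorem~\ref{thm:up}, with $D=n$, and a small multiple in Theorem~\ref{thm:low}. For $\sigma=0$, both $Q$ and $Q_d$ have order $n^2$. For $\sigma>0$ and $T\le n^3$, their orders are $(n^3/T)^{(p+9)/(p+12)}$ and $(n^3/T)^{(p-18)/(p-15)}$. For $\sigma>0$ and $T>n^3$, use the first entry of the minimum in \eqref{eq:up}. The terms $n\log^3(2Q)$ and $n\sqrt m$ are absorbed because $T\ge n^2$. For bounded $T$ the output $0$ suffices.
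\end{proof}

Note that $1/\sqrt{nT}=\frac nT(T/n^3)^{1/2}$ and $3/(p-15)<1/2$. So on a ring, linear speedup is impossible for $n^2\le T=o(n^3)$, even in dimension $22$.

\subsection{Instance Description}
Let $q=p-1$ and write $x=(s,z)\in\R\times\R^q$. We call $s$ the \emph{clock}. The hard function increases with the clock, except inside a hidden valley where it decreases.

\emph{Tubes.} Let $\theta(t)=\sin^2(\pi t/2)$ on $[0,1]$, with $\theta=0$ to the left and $\theta=1$ to the right. A \emph{tube} with depth $H(s)$, center $c(s)$ and radius $r(s)$ is the function $H\chi$, where
\begin{equation}\label{eq:chi}
\chi=1-\theta\Big(\frac{\|z-c\|}r-1\Big),\qquad\text{so that}\qquad\|\nabla_z\chi\|=\frac\pi r\sqrt{\chi(1-\chi)} .
\end{equation}
Its \emph{floor} is $\mathbb B(c,r)$ and its \emph{support} is $\mathbb B(c,2r)$. A point $(s,z)$ \emph{touches} the tube if $z$ lies in its support at clock $s$.

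Tubes are built in \emph{steps}, which occupy consecutive clock intervals $[s_0,s_0+S)$. A quantity that a step changes from $v$ to $v'$ equals $(1-\vartheta)v+\vartheta v'$, where $\vartheta=\theta((s-s_0)/S)$. At every clock value one tube is \emph{active}. Its depth grows at unit rate, in addition to any stated change.

\emph{Scales.} Fix a noise parameter $\zeta\ge1$, and put $\bar Q=\max\{1,nd/\zeta^2\}$. Let $b$ be the least integer above a large absolute constant with $b^{q-17}\ge2^{13q}\bar Q$. Put $b_j=b$ for $j\le3$ and $b_j=b_{j-1}^{6/5}$ for $j\ge4$. Then
\begin{equation}\label{eq:eps}
b\le C_p\bar Q^{1/(p-18)},\qquad \delta_j:=(2^{13}/b_j)^q\le b_j^{-17}/\bar Q .
\end{equation}
Let $K_0\in\{1,\dots,b\}$, with $K_0=b$ whenever a level above $0$ is used. Define
\[
(w_0,S_0)=(K_0b,K_0b^2),\quad (w_1,S_1)=(b^{5/2},b^4),\quad(w_2,S_2)=(b^3,b^5),\quad(w_j,S_j)=(b_j^4,b_j^6)\ \ (j\ge3),
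\]
and $K_j=\lfloor w_j^2/w_{j-1}^2\rfloor$ for $j\ge1$. One checks directly that
\begin{equation}\label{eq:scales}
K_j\ge b_j,\quad S_j=b_jS_{j-1},\quad S_j\le w_{j-1}^2,\quad S_j^{3/2}\ge b\,w_j^2\quad(j\ge1),\qquad S_{j-1}=b_jw_j\quad(j\ge2).
\end{equation}
Moreover $S_j/w_{j-1}^2=b_j^{-2/3}$ for $j\ge4$.

\emph{Chases.} A \emph{chase} acts on one tube, or on several at once. It consists of a pause, $8K_0$ moves and another pause, all of length $S_0$. Move $v$ takes the center of each chased tube to its $v$-th \emph{waypoint}. The waypoints are independent and uniform in the ball of radius $S_0/2$ about the center that the tube had before the chase.

A chased tube enters the cost of agent $i$ with a weight $\omega_i(s)$. Let $\omega^A=\frac n{|A|}\mathbf 1_A$ and $\omega^B=\frac n{|B|}\mathbf 1_B$. The vector $\omega$ changes from $\mathbf 1$ to $\omega^A$ in the first pause, and back to $\mathbf 1$ in the last. In moves $v\equiv1,2,3,0\pmod4$ it respectively stays at $\omega^A$, changes to $\omega^B$, stays at $\omega^B$, and changes to $\omega^A$. All other tubes have weight $1$. Thus weights lie in $[0,4]$ and average to $1$.

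\emph{Calls.} A \emph{call} of level $j$ with origin $o$ starts with a new active tube of center $o$, radius $S_j$ and depth $0$. Its own steps have length $S_j$, except in chases. A \emph{jump} moves the active center to a new independent uniform point of $\mathbb B(o,S_j/2)$.

The call waits for one step and then shrinks the radius to $w_j$. If $j=0$, it chases the active tube, makes a jump, and ends. If $j\ge1$, it makes a jump and then performs $K_j$ \emph{stages} of the following form.
\begin{itemize}
\item[(a)] Widen the active tube to radius $S_{j-1}$.
\item[(b)] Freeze this tube; it is now a \emph{room}. Run a call of level $j-1$ whose origin is the room's center $c$. The active tube of that call stays active afterwards.
\item[(c)] Widen the active tube to radius $w_j$.
\item[(d)] Lower the depth of the room to $0$, and add the same amount to the active tube.
\item[(e)] Make a jump.
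\end{itemize}
Every call ends with a jump, which we call its \emph{exit}.

\emph{Strands.} A room of level $1$ is too small to hide a tube of radius $w_1$, so we give it false exits. Let $\rho=8w_1$, and let $a_1,\dots,a_Z$ be a maximal $5\rho$-separated subset of $\mathbb B(0,S_0/2)$. Comparing volumes gives $Z\ge(\sqrt b/80)^q$. At level $1$ only, the following is inserted between (b) and (c).
\begin{itemize}
\item[(b1)] Move the active center to $c+a_I+u$, where $I\in\{1,\dots,Z\}$ and $u\in\mathbb B(0,\rho/2)$ are independent and uniform.
\item[(b2)] Lower the room's depth to $0$. Meanwhile raise $Z$ \emph{strands}, which are tubes of radius $\rho$ with centers $c+a_k$, from depth $0$ to the room's former depth.
\item[(b3)] Move the center of strand $k$ to $c+\sqrt b\,a_k$, for every $k$. The centers are now at least $40S_0$ apart.
\item[(b4)] Chase all strands.
\end{itemize}
During (b3) and (b4), the active center keeps the offset $u$ from the center of strand $I$. In (d), all strands are lowered in place of the room, and the active tube gains their common depth once.

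A room or strand has the level of the call that made it. The active tube has the level of the innermost call in progress.

\emph{Costs and oracle.} Run one call of level $J$ with origin $0$ on a clock interval $[0,s_*)$, possibly with only $K\le K_J$ stages. Give its first tube the initial depth $1$. Extend this tube to $s<0$ with depth $e^s$. Extend the last active tube to $s\ge s_*$ with depth $H(s_*)+1-e^{s_*-s}$, and call this part the \emph{terminal tube}. Both extensions have constant center and radius, and level $J$.

Let $\Phi_i$ be the weighted sum of all tubes and $\Phi$ their plain sum. Define
\[
F_i(s,z)=s+\min\{s,0\}^2+P(z)-2\Phi_i(s,z),\qquad P(z)=\tfrac12\max\{\|z\|-S_J+1,0\}^2 .
\]
The average $F$ of the $F_i$ is the same expression with $\Phi$.

Each query draws an independent uniform $U\in[0,1]$. The query is \emph{$j$-open} if $U\le\pi_j:=\min\{1,w_j^2/\zeta^2\}$. The oracle returns $\nabla F_i$, with the contribution of every level-$j$ tube multiplied by $\mathbf 1\{U\le\pi_j\}/\pi_j$. Single tubes are differentiated from the right in $s$. This oracle is unbiased, and it is exact if $\zeta=1$. A query that is not $j$-open sees no tube of level at most $j$.

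\subsection{Analysis}
\begin{lemma}\label{lem:geom}
There are absolute constants $C_1,c_0>0$ such that the following hold for all random choices.
\begin{itemize}
\item[(i)] A full call of level $j$ has length at most $C_1w_j^2$. A call with $j\ge1$ and $K\ge1$ stages has length at most $C_1Kw_{j-1}^2$.
\item[(ii)] Every $F_i$ is $C_1$-smooth, and the oracle has variance at most $C_1\zeta^2$. The function $F$ attains its minimum, and $F(0)-\min F\le C_1s_*$.
\item[(iii)] Every point with $\|\nabla F\|\le c_0$ touches the terminal tube.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geom}.
\end{proof}

Add dummy queries so that every agent queries in every round, indefinitely. Order the queries by round and then by agent.

An \emph{experiment} on a call with a given origin is a run of any algorithm on $\mathcal G$, started at any position in this order. The agents share arbitrary side information, independent of the call's random choices and of the coming values of $U$. A query returns $U$ and the oracle contribution of the call's tubes, \emph{with the exit erased}. The agents can add for themselves the contribution of any tube determined by the side information. Put
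\[
t_0=ndK_0,\qquad t_j=\big\lceil(1-4b_{j-1}^{-1/3})K_j\big\rceil\,t_{j-1},\qquad\eta_j=3b_j^{-1/3}.
\]
Since $b$ is large, $\sum_jb_j^{-1/3}$ is small. Hence
\begin{equation}\label{eq:t}
c\,t_0\,w_j^2/w_0^2\le t_j\le t_0\,w_j^2/w_0^2,\qquad t_0\pi_0\le\bar Qb^5,\qquad K_jt_{j-1}\pi_j\le\bar Qw_j^4\le\bar Qb_j^{16}\quad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:hard}
In every experiment on a call of level $j$, the probability that one of the first $t_j$ queries is $j$-open and touches the exit is at most $\eta_j$. If $j\ge1$ and the call has only $K\le K_j$ stages, this probability for the first $Kt_{j-1}/2$ queries is at most $2\eta_{j-1}+2/b_j$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\bar m\ge b^2$. If $\bar m<b^4$, take $J=0$, $K_0=\lfloor\sqrt{\bar m}/b\rfloor$ and $t=t_0$. Otherwise choose $J\ge1$ with $w_{J-1}^2\le\bar m<w_J^2$, and take $K=\lfloor\bar m/w_{J-1}^2\rfloor$ stages and $t=Kt_{J-1}/2$. In both cases $s_*\le C_1\bar m$. By \eqref{eq:t},
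\begin{equation}\label{eq:rounds}
t/n\ge c\,d\,\big(\sqrt{\bar m}/b+\bar m/b^3\big).
\end{equation}

Run an algorithm for at most $t$ queries, with the exit of the top call and the terminal tube erased. This is an experiment, so Lemma~\ref{lem:hard} bounds the probability that a $J$-open query touches the exit. The center of the terminal tube is uniform in $\mathbb B(0,S_J/2)$ and independent of this run. Hence each query, and the output, touches the terminal tube with probability at most $(4w_J/S_J)^q\le\delta_J$. By \eqref{eq:eps} and \eqref{eq:t}, the probability that the output or some $J$-open query does so is at most $2/b$.

For large $b$, none of these events occurs with probability at least $1/2$. The run then coincides with the true run, and $\|\nabla F(\hat x)\|>c_0$ by Lemma~\ref{lem:geom}(iii). By averaging, the same holds for one fixed outcome of the construction.

Finally, put $g=2\epsilon/c_0$, $\lambda=C_1g/L$ and $f_i(x)=g\lambda F_i(x/\lambda)$. Choose
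\[
\zeta^2=\max\Big\{1,\frac{\sigma^2}{C_1g^2}\Big\},\qquad\bar m=\frac{L\Delta}{C_1^3g^2}.
\]
Lemma~\ref{lem:geom} gives Assumptions~\ref{a1}--\ref{a6}; recall that the oracle is exact when $\zeta=1$. Also $\|\nabla f(\hat x)\|>2\epsilon$ with probability at least $1/2$. We have $\bar m=cm$ and $\bar Q\le CQ_d$. So by \eqref{eq:eps}, the hypothesis on $m$ ensures $\bar m\ge b^2$, and \eqref{eq:rounds} gives \eqref{eq:low}.
\end{proof}

\section{Conclusion}\label{sec:con}
In fixed dimension, the samples that agents gather while waiting for messages can replace part of the communication. The network term of \eqref{eq:zb} and \eqref{eq:sota} falls by a factor $Q^{3/p+\cO(1/p^2)}$. On rings, paths, grids and complete graphs it can fall no further.

The sampling term is unchanged, so with a fixed positive noise level the gain concerns the transient regime. The constants depend on $p$, the gain appears only for large $Q$, and we report no experiments. The exact exponent for a given $p$ remains open, and we do not claim that Theorem~\ref{thm:up} is close to optimal for small $p$.

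\appendices
\section{Proof of Lemma~\ref{lem:desc}}\label{app:desc}
We use induction on $j$. For $j=0$ the displacement is at most $1$, and one batch is used. Suppose this batch is good. A halt implies $\|\nabla f(x)\|\le27p+5\le32p$. Otherwise $f(y)\le f(x)-(\|\hat g\|-1)+\frac12$, which gives \eqref{eq:drop}. Now let $j\ge1$ and $\lambda=\lambda_{j-1}$.

(i) \emph{Displacement.} The last pass starts within $\kappa h_j^2\le h_jM^2$ of $x$. It moves at most $2\sqrt p\,h_{j-1}M^2$ to $y$, and then at most $\Gamma h_{j-1}$. The sum is at most $\Gamma h_j$. For the rest of the proof, all batches are good.

(ii) \emph{One pass.} Let $\phi_t^*=\phi_t(y^*)=\min_{\mathcal C_t}\phi_t\le f(x_t)$. At scale $h_r$, errors are at most $\tau_r$. Suppose $Y$ contains a point of $h_r\Z^p$ nearest to $y^*$, as it does initially. By Lemma~\ref{lem:grid}, the estimate at this point is at most $\phi_t^*+2\tau_r$. All estimates on $Y$ are at least $\phi_t^*-\tau_r$. So this point lies in $Y'$, and
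\begin{equation}\label{eq:flat}
\phi_t\le\phi_t^*+6\tau_r\le f(x_t)+6\tau_r\qquad\text{on }Y'.
\end{equation}
A nearest point of the next grid is within sup-distance $h_r$ of it, so the property of $Y$ persists.

Call the final value of $r$ the \emph{type} of the pass. The selected point satisfies $\phi_t(y)\le\min\{\phi_t^*+3\tau_r,\ \beta_t+2\tau_r\}$. If $\Desc_r(y)$ does not halt, then \eqref{eq:drop} at level $r$ and $\lambda_r\ge\lambda$ give
\begin{equation}\label{eq:below}
\phi_t(x_{t+1})\le\phi_t(y)-9\tau_r\le\min\{\phi_t^*-6\tau_r,\ \beta_t-7\tau_r\}.
\end{equation}
In particular $x_{t+1}\notin\mathcal C_t$. Hence
\begin{equation}\label{eq:step}
\|x_{t+1}-x_t\|\ge h_jM/2,\qquad f(x_{t+1})+\lambda\|x_{t+1}-x_t\|\le f(x_t).
\end{equation}
On return, the path has length at least $\kappa h_j^2$. Since $(\lambda-\lambda_j)\kappa h_j^2=9\tau_j$, summing \eqref{eq:step} proves \eqref{eq:drop}.

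(iii) \emph{Passes of equal type are far apart.} Let passes $t<t'$ both have type $r\ge1$. We claim that the path from $x_t$ to $x_{t'}$ has length at least $h_rM^2/2$. If $r=j-\ell$, this is \eqref{eq:step}.

Otherwise $h_rM^2\ge4h_jM$, and pass $t'$ stopped refining because $|Y'|>M^p$. For $y\in Y'$, use in turn the triangle inequality, \eqref{eq:flat}, \eqref{eq:step} and \eqref{eq:below}:
\[
\phi_t(y)\le\phi_{t'}(y)+\lambda\|x_{t'}-x_t\|\le\phi_t(x_{t'})+6\tau_r\le\phi_t(x_{t+1})+6\tau_r<\beta_t .
\]
Fewer than $M^p$ points of $\mathcal Z_t$ have $\phi_t<\beta_t$. So some $y\in Y'\subset h_r\Z^p$ lies outside $\mathcal Z_t$. As $\|y-x_{t'}\|_\infty\le2h_jM$, we get $\|x_{t'}-x_t\|\ge h_rM^2-2h_jM\ge h_rM^2/2$, as claimed.

Consequently, at most $1+2\kappa h_j^2/(h_rM^2)$ passes have type $r\ge1$.

(iv) \emph{Number of batches.} Let $n_j$ be the largest number of batches used at level $j$. A pass uses at most $\ell+1$ batches before its recursive call. Call $j$ \emph{small} if $2\kappa h_j\le M$, and \emph{large} otherwise. Level $0$ is small.

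For small $j\ge1$, \eqref{eq:step} shows that there is a single pass. So $n_j\le1+j(\ell+1)\le a$.

For large $j$ we show $n_j\le\Lambda h_j/M$, where $\Lambda=24\kappa a$. By \eqref{eq:step} there are at most $4\kappa h_j/M$ passes. Each costs at most $2a$, apart from calls to large levels. By (iii) and induction,
\[
n_j\le\frac{8\kappa ah_j}M+\sum_{r<j,\ r\text{ large}}\Big(1+\frac{2\kappa h_j^2}{h_rM^2}\Big)\frac{\Lambda h_r}M
\le\frac{\Lambda h_j}M\Big(\frac13+\frac13+\frac{4\ell\kappa h_j}{M^2}\Big)\le\frac{\Lambda h_j}M .
\]
Here we used $\sum_{r<j}h_r\le h_j/3$ and $j\le2\ell$. \qed

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}
(i) Let $\Lambda_j$ be the length of a full call. Then $\Lambda_0=(8K_0+5)S_0\le13w_0^2$. A call with $K$ stages has length at most $K(\Lambda_{j-1}+CS_j)$. This includes the chase at level $1$, since $bS_0=S_1$. Hence
\[
\Lambda_j/w_j^2\le\Lambda_{j-1}/w_{j-1}^2+CS_j/w_{j-1}^2 .
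\]
The last terms have a bounded sum, which proves (i).

(ii) We first record how the tubes are nested. These facts follow by induction from the construction, for large $b$.
\begin{itemize}
\item All tubes of a call are supported in $\mathbb B(o,2S_j)$.
\item After the call has waited and shrunk, they are supported in $\mathbb B(o,S_j-1)$. This ball lies inside the floor of the enclosing room or, for the top call, in $\{P=0\}$.
\item The strands have disjoint supports, which lie in the room's floor during (b2).
\item From the end of the subcall to the end of (d), the active support lies in the floor of the room while it exists, and in the floor of strand $I$ while it exists.
\end{itemize}
So at any point at most four weighted tubes fail to be locally constant. They are the active tube, one strand, one room being lowered, and one frozen room.

By (i) and $S_j\le w_{j-1}^2$, a tube of level $j$ has $H\le C\min\{r,w_j\}^2$. In a step of length $S$, a tube that changes or is chased satisfies
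\[
r\le S,\quad\|c'\|+|r'|\le C,\quad\|c''\|+|r''|\le C/S,\quad|H'|\le C\min\{r,w_j\},\quad|H''|\le C .
\]
Its weights satisfy $|\omega_i'|\le C/S$ and $|\omega_i''|\le C/S^2$. By the chain rule, every weighted tube of level $j$ has gradient of norm at most $Cw_j$, and Hessian of norm at most $C$ almost everywhere.

At the ends of a step, $\vartheta'=0$. There $\partial_s\Phi_i$ equals the weighted profile $\chi$ of the active tube. This agrees on both sides, even when a room is frozen, because the new tube has the same profile and weight. The extensions match in the same way at $0$ and $s_*$. So $\nabla F_i$ is continuous, and hence $C$-Lipschitz.

A tube with $\pi_j<1$ contributes a standard deviation of at most $Cw_j/\sqrt{\pi_j}=C\zeta$. This gives the variance bound. Finally $0\le\Phi\le s_*+2$, so $F$ is coercive and $F(0)-\min F\le Cs_*$.

(iii) Suppose $\|\nabla F(s,z)\|\le c_0$, where $c_0$ is small.

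\emph{Case $s\le S_J$.} If $\|z\|\le S_J$, then $\partial_sF\le-1$. Otherwise $\|\nabla_zF\|\ge\|\nabla P\|\ge1$, because $P$ and $-\Phi$ both increase radially. So this case is impossible.

For $s>S_J$ we have $\partial_sF=1-2\partial_s\Phi$. Therefore
\begin{equation}\label{eq:half}
|\partial_s\Phi-\tfrac12|\le c_0/2 .
\end{equation}
We also use that every profile satisfies $|\partial_s\chi|\le(\|c'\|+2|r'|)\|\nabla_z\chi\|\le C\|\nabla_z\chi\|$.

\emph{Case of a point that does not touch the active tube.} Steps (b2) and (d) give $\partial_s\Phi\le0$. Only a moving strand can make $\partial_s\Phi$ positive. On its support, it alone contributes to $\nabla_zF$, so $\partial_s\Phi\le Cc_0$. This contradicts \eqref{eq:half}.

\emph{Case of a point that touches the active tube $H\chi$, with $s<s_*$.} The other contributions to $\nabla_zF$ vanish, except while a call waits or shrinks. They are then radial about the same center, with the same sign. Thus $H\|\nabla_z\chi\|\le c_0/2$. While a call waits, this also holds with the depth of the enclosing room in place of $H$.

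Outside step (d), $\partial_s\Phi=\chi+H\partial_s\chi$. So \eqref{eq:half} gives $\chi\in[\frac14,\frac34]$, and \eqref{eq:chi} gives $\|\nabla_z\chi\|\ge1/r$. But $H\ge r$ except while waiting, and then the room's depth is at least $r$. This is a contradiction.

In step (d) at level $j$, the room or the strands are lowered at a rate $\mu\in[0,Cw_j^2/S_j]$, and $\partial_s\Phi=(1+\mu)\chi-\mu$. So \eqref{eq:half} gives $(1+\mu)(1-\chi)\in[\frac14,\frac34]$. Here $r=w_j$, and $H\ge S_j$ because step (c) has length $S_j$. By \eqref{eq:chi} and \eqref{eq:scales},
\[
H\|\nabla_z\chi\|\ge\frac{cS_j}{w_j\sqrt{1+\mu}}\ge\frac{cS_j^{3/2}}{w_j^2}\ge cb ,
\]
which is again a contradiction. Only the terminal tube remains. \qed

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
Suppose $(s,z)$ touches a tube of radius $r$ whose center is moving from $e$ to $e'$. Then
\begin{equation}\label{eq:guess}
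\Big\|\frac{z-\vartheta e'}{1-\vartheta}-e\Big\|\le4r\quad\text{if }\vartheta\le\tfrac12,\qquad
\Big\|\frac{z-(1-\vartheta)e}{\vartheta}-e'\Big\|\le4r\quad\text{if }\vartheta\ge\tfrac12 .
\end{equation}
So a touch amounts to guessing one endpoint within $4r$, given the other. If that endpoint is conditionally uniform in a ball of radius $R$, the touch has probability at most $(4r/R)^q$.

\begin{lemma}\label{lem:chase}
Let $Z'$ tubes of level $j$ and radius $r\le S_0/8$ be chased from centers more than $2S_0$ apart, and let their centers rest afterwards. Suppose the side information and all other tubes that the agents see are independent of the waypoints. The agents make $t_0$ consecutive queries. They then pool what they know and name at most one guess in $\R^q$ for each $j$-open query. The expected fraction of tubes whose last waypoint is within $4r$ of a guess is at most $5\sqrt{t_0\pi_j\delta/Z'}$, where $\delta=(8r/S_0)^q$.
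\end{lemma}
\begin{proof}
The \emph{lane} of a tube is the ball of radius $S_0$ about its starting center. Lanes are disjoint. An \emph{attempt} on a tube is a guess in its lane, or a $j$-open query whose $z$ lies in its lane. The expected total number of attempts is at most $2t_0\pi_j$. So for any $\nu>0$, the expected fraction of tubes with more than $\nu$ attempts is at most $2t_0\pi_j/(\nu Z')$.

Fix one tube, and condition on the other tubes, the side information and all coins. Group the rounds into phases $h=1,\dots,K_0+1$ of $d$ rounds each. The \emph{leader} of phase $h$ is $A$ for odd $h$ and $B$ for even $h$. Consider a modified run in which parts of this tube are erased. In phase $h$, the leader sees the tube only up to the end of move $2h$. The other one of $A,B$ sees it only up to the end of move $2h-2$. The remaining agents have weight zero in all moves, and for them we erase the part after the last move.

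Let $v\in\{2h,2h-2\}$ be the limit of $A$ or $B$ in phase $h$. In the modified run, this group's queries up to the end of the phase depend only on waypoints $1,\dots,v$. Indeed, all oracles in earlier phases involve only waypoints up to $2h-2$, and no information travels between $A$ and $B$ within a phase.

The group has weight zero in move $v+1$. In all later moves, both endpoints have index above $v$. By \eqref{eq:guess}, each of its attempts touches an erased part of nonzero weight with probability at most $\delta$, given waypoints $1,\dots,v$. These waypoints also determine whether the query is among the group's first $\nu$ attempts.

The queries of the remaining agents and all guesses are independent of the last waypoint, since $8K_0>2K_0+2$. Each of them comes within $4r$ of that waypoint with probability at most $\delta$.

Call an attempt \emph{successful} if it does one of these things. Count separately the attempts by $A$, those by $B$, and the rest. In the modified run, one of the first $\lfloor\nu\rfloor$ attempts of some kind succeeds with probability at most $3\nu\delta$. The two runs agree up to the first success. So in the true run, the probability that the last waypoint is guessed and the tube receives at most $\nu$ attempts is at most $3\nu\delta$. Take $\nu=\sqrt{t_0\pi_j/(Z'\delta)}$.
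\end{proof}

We now prove Lemma~\ref{lem:hard} by induction on $j$.

(i) \emph{Level $0$.} The exit moves from the last waypoint $e$ to a point $e'$ that is independent of the experiment and of $e$. By \eqref{eq:guess}, some $0$-open query touches its second half with probability at most $t_0\pi_0(8/b)^q\le b^{-12}$. A touch of its first half gives a guess of $e$, computed from the query and $e'$. Lemma~\ref{lem:chase} with $Z'=1$ bounds this probability by $5b^{-6}$. The sum is at most $\eta_0$.

(ii) \emph{A staged run.} Let $j\ge1$, and let the call have $K\le K_j$ stages. We compare the experiment with a run that passes through states $k=1,\dots,K$. In state $k$, the oracle shows only:
\begin{itemize}
\item everything that precedes the subcall of stage $k$;
\item the room and the strands of stage $k$;
\item the subcall of stage $k$, without its exit.
\end{itemize}
The state ends after $t_{j-1}$ queries, or at the first $(j-1)$-open query that touches the exit of this subcall. In the second case that query is answered truthfully, and the state is called \emph{short}.

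Condition on the history and on the construction up to the start of state $k$. Both are independent of the random choices made in stages $k,k+1,\dots$. Let $\mathcal R_k$ be the continuation for $t_{j-1}$ queries with the oracle of state $k$, ignoring the rule that ends the state early. This is an experiment on the subcall. By induction, state $k$ is short with conditional probability at most $\eta_{j-1}$.

Call $\mathcal R_k$ \emph{bad} if one of its $j$-open queries touches a tube that is not shown, other than the subcall's exit. If no $\mathcal R_k$ is bad, the staged run agrees with the original experiment until state $K$ ends. In that case no $j$-open query has touched the exit of the level-$j$ call.

(iii) \emph{Bad runs are rare.} The run $\mathcal R_k$ is independent of the endpoint $e$ of the subcall's exit, of $(I,u)$, of the target of the jump (e), and of all later choices. Fix one of its queries. We bound the probability of a touch according to the query's clock.
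\begin{itemize}
\item \emph{Steps (a)--(d) of a later stage.} The union of the supports is $c+\mathcal S$, where $c$ is uniform in $\mathbb B(o,S_j/2)$ and $\mathcal S$ is independent of $c$. By nesting, $\mathcal S$ has at most the volume of $\mathbb B(0,2S_{j-1})$. This also holds for strands, which start as disjoint subsets of the room. The probability is at most $(4/b_j)^q$.
\item \emph{A later jump, or the second half of the current jump.} By \eqref{eq:guess}, it is at most $(8w_j/S_j)^q$.
\item \emph{For $j\ge2$: the current steps (c), (d) and the first half of (e).} A touch guesses $e$ within $4w_j$. The probability is at most $(8w_j/S_{j-1})^q=(8/b_j)^q$.
\item \emph{For $j=1$: the first half of (b1).} It is at most $(8w_0/S_0)^q=(8/b)^q$.
\item \emph{For $j=1$: the rest of (b1)--(b4).} Given $e$ and the strands, a touch guesses within $4w_0$ a point that is uniform in $Z$ disjoint balls of radius $\rho/2$. The probability is at most $(8w_0/\rho)^q/Z\le(80/b)^q$.
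\end{itemize}
All these bounds are at most $\delta_j$, and the query is $j$-open independently with probability $\pi_j$. By \eqref{eq:eps} and \eqref{eq:t}, their sum over all queries of all $\mathcal R_k$ is at most $K_jt_{j-1}\pi_j\delta_j\le1/b_j$.

It remains to treat the current steps (c), (d) and the first half of (e) when $j=1$. Given the target of (e), each $1$-open query at such a clock defines a guess: its own $z$ in (c) and (d), and the point in \eqref{eq:guess} in (e). A touch puts this guess within $4w_1+\|u\|\le\rho$ of the last waypoint of strand $I$. The index $I$ is uniform and independent of the guesses and the strands. So Lemma~\ref{lem:chase}, applied to the strands in $\mathcal R_k$, bounds the probability by
\[
5\sqrt{t_0\pi_1(8\rho/S_0)^q/Z}\le5\sqrt{\bar Qb^6(5120/b)^q}\le5b^{-11/2}.
\]
There are at most $K_1=b$ stages, so these terms add at most $1/b$. At every level, therefore, some $\mathcal R_k$ is bad with probability at most $2/b_j$.

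(iv) \emph{Counting short states.} Let $K=K_j$. The number of short states, minus the sum of their conditional probabilities, is a martingale sum with variance at most $K_j$. By Chebyshev's inequality, at most $K_j\eta_{j-1}+K_j^{2/3}\le4b_{j-1}^{-1/3}K_j$ states are short, except with probability $K_j^{-1/3}\le b_j^{-1/3}$. The other states together contain at least $t_j$ queries. Since $b_j^{-1/3}+2/b_j\le\eta_j$, the first claim follows.

For general $K$, Markov's inequality shows that more than $K/2$ states are short with probability at most $2\eta_{j-1}$. This gives the second claim. \qed

\end{document}
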